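# Combining Heuristics on Parallel and Heterogeneous Hardware

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource sharing schedule runs $k$ heuristics side by side at fixed speeds and stops when one of them solves the problem instance. We study how well the schedule of least total time on a given set of instances can be approximated, when $k$ is part of the input and the hardware is parallel. We give a deterministic $(4+\varepsilon)$-approximation for any constant number of resource pools, provided that shares can be split, feasibility can be tested, and running times are monotone with no superlinear speed-up. This covers any number of processors of different speeds. It also covers the discrete problem in which every heuristic receives at least one processor, where we show that 4 is optimal unless P = NP. Heterogeneous hardware is strictly harder. On arbitrarily many unrelated processors with linear speed-up, every ratio below $4.05$ is NP-hard, and a randomized algorithm achieves $4.55$. With linear speed-up and up to $\Delta$ resources consumed by each heuristic, we give a randomized algorithm and an NP-hardness bound that meet at $(1+o(1))\ln\Delta/\ln\ln\Delta$.

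## 1 Introduction

Heuristics for hard problems such as SAT have erratic running times, and different heuristics tend to fail on different inputs. It is therefore common to run several at once and accept the first answer. Sayag, Fine and Mansour [15] turned this practice into an optimization problem: given the running times of $k$ heuristics on $n$ problem instances, find the fixed division of the resources that minimizes the total time. They solved this *resource sharing* problem exactly for constant $k$. For general $k$ they proved that it is NP-hard to approximate within some constant, while equal shares give ratio $k$.

Their model has a single, perfectly divisible resource. Real portfolios run on several processors, which may be indivisible, may differ in speed, and may suit some heuristics better than others. Doubling the share of a heuristic need not halve its running time. We ask how well a schedule can be chosen under these conditions, and how the answer depends on the hardware.

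Our first result is a deterministic polynomial time $(4+\varepsilon)$-approximation for any constant number of *pools* (Theorem 3). A pool is any constraint on the sizes of the shares that ignores who receives them and that remains satisfied when a share is split. We require an approximate feasibility test. We also require that a larger share never slows a heuristic down and never gives a superlinear speed-up. A single pool can describe arbitrarily many processors of different speeds, with or without migration. It can also describe the discrete problem of Bougeret, Dutot, Goldman, Ngoko and Trystram [4,5], in which each heuristic receives a positive integer number of processors. Their algorithms have ratio of order $k/g$ after guessing the shares of $g$ heuristics. We obtain $4+\varepsilon$, and show that no ratio below 4 is possible unless P = NP (Corollary 10). The main tool is a rounding step that breaks each share according to the cycles of two random permutations, so that no capacity is ever exceeded.

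Our second result is that the constant 4 does not survive heterogeneity. When the number of unrelated processors is part of the input, it is NP-hard to achieve any ratio below $81/20=4.05$, even with linear speed-up. In the same model we give a randomized $4.55$-approximation (Theorem 11). We do not determine the exact constant.

Our third result concerns heuristics with linear speed-up that draw on several resources at once, such as a processor, a memory bus and a network link. If each uses at most $\Delta$ resources, a randomized algorithm has ratio $(1+o(1))\ln\Delta/\ln\ln\Delta$, and it is NP-hard to improve the leading constant (Theorem 13).

The single processor model was also studied by Petrik and Zilberstein [13]. For arbitrary running times, the published polynomial time guarantees that we know of are linear in $k$. When all finite running times are equal, the single processor problem is a set cover problem with square root costs, and the greedy bound of Cardinal and Dumeunier [6] gives ratio 4. Our Lemma 9 derives a matching gap from Feige's theorem [9,10], much as [6] does for related objectives. The reduction for unrelated processors uses that gap twice in order to exceed it.

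A related line of work studies schedules that change over time. Streeter, Golovin and Smith [18] showed that 4 is the best ratio for task switching on one processor, building on min-sum set cover [10]. Szyfelbein [19] considers min-sum set cover on parallel machines. Bansal, Batra, Farhadi and Tetali [3] round linear programs for ordering problems with a harmonic kernel, and our Lemma 5 is a version of their calculation. In their setting an overloaded time slot only delays later work, whereas a resource sharing schedule must respect every capacity at once.

Section 2 defines the models. Section 3 treats a constant number of pools, Section 4 treats unrelated processors, and Section 5 treats multiple resources.

## 2 Model

We index the $n$ problem instances by $i$ and the $k$ heuristics by $j$. In the model of [15], heuristic $j$ needs time $\tau_{ij}>0$ on instance $i$. A schedule is a vector $s\ge0$ with $\sum_j s_j\le1$, and its cost is

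$$\sum_{i}\min_j \frac{\tau_{ij}}{s_j}. \tag{1}$$

We extend this model in two directions. In both, OPT denotes the infimum of the costs of all schedules.

**Definition 1.** *A* profile *is a finite multiset of numbers in $(0,1]$, called* slots. *To* split *a slot $\sigma$ is to replace it by finitely many slots, possibly none, of total size at most $\sigma$. A* pool *is a family of profiles that contains $\{1\}$ and is closed under splitting.*

Given several pools, a schedule chooses a profile from each and places a heuristic in every slot. Heuristic $j$ in a slot of size $\sigma$ solves instance $i$ at cost $c_{ij}(\sigma)>0$. The function $c_{ij}$ may differ from pool to pool. We assume that it can be evaluated in polynomial time and that

$$c_{ij}(\sigma)\ \text{is nonincreasing and}\ \ \sigma\,c_{ij}(\sigma)\ \text{is nondecreasing}. \tag{2}$$

The cost of an instance is its smallest cost over all slots, and the cost of the schedule is the sum over the instances. Separate runs do not cooperate, so in each pool only the largest slot of each heuristic matters. We call its size the *share* of the heuristic in that pool.

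A pool is accessed through a *test*, which runs in polynomial time for fixed $\varepsilon>0$. The test accepts every profile in the pool. Every profile that it accepts belongs to the pool after division by $1+\varepsilon$. Here are three examples.

- *One divisible resource.* The slots sum to at most 1. Taking $c_{ij}(\sigma)=\tau_{ij}/\sigma$ gives (1). Condition (2) also permits Amdahl's law or a measured speed-up curve.
- *Processors of speeds $1=v_1\ge\dots\ge v_m$, without migration.* The slots can be packed into bins of capacities $v_1,\dots,v_m$. The approximation scheme of Hochbaum and Shmoys [12] for makespan on such processors supplies both the test and the packing.
- *Symmetric norms.* The $k$ largest slots have norm at most 1, for a polynomial time computable monotone symmetric norm with $\|e_1\|=1$. Splitting does not increase the sum of the $r$ largest slots for any $r$, so it does not increase the norm. Processors with migration are a special case.

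In the *discrete problem* there are $m\ge k$ identical processors. Heuristic $j$ receives an integer number $r_j\ge1$ of them, with $\sum_j r_j\le m$, and then solves instance $i$ in time $C_{ij}(r_j)$. We assume that $C_{ij}(r)$ is nonincreasing and $rC_{ij}(r)$ is nondecreasing. If $r_j=0$ is allowed and $m$ is arbitrary, no constant ratio is possible unless P = NP [4].

**Lemma 2.** *The discrete problem reduces, with no loss in the ratio, to scheduling on one pool.*

*Proof.* Let $b=m-k+1$, and take the profiles with $\sum_\sigma(\lceil b\sigma\rceil-1)\le m-k$. Since $\lceil a\rceil-1$ is the largest integer strictly below $a$, splitting does not increase this sum. Put

$$c_{ij}(\sigma)=\min_{r\in\{1,\dots,b\}}C_{ij}(r)\max\{1,\ r/(b\sigma)\}.$$

The minimum is attained at $\lfloor b\sigma\rfloor$ or $\lceil b\sigma\rceil$. Each term satisfies (2), and hence so does the minimum.

We have $c_{ij}(r/b)\le C_{ij}(r)$, so every allocation gives a schedule that costs no more. We also have $c_{ij}(\sigma)\ge C_{ij}(\lceil b\sigma\rceil)$. Thus a schedule with shares $s_j$ gives the feasible allocation $r_j=\max\{1,\lceil bs_j\rceil\}$, which costs no more. ∎

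In the *multiple resource* model we are also given a nonnegative matrix $A$, with a row for each resource and a column for each heuristic. A schedule is a vector of speeds $s\ge0$ with $As\le\mathbf 1$, and its cost is (1). Every column has between 1 and $\Delta$ nonzero entries. We rescale so that the largest entry of each column is 1, which makes all speeds at most 1.

On *unrelated processors*, each processor is divided among the heuristics, speed-up is linear, and running times depend arbitrarily on the processor. A heuristic may run independently on several processors. This is the case $\Delta=1$, with one column for each pair of a heuristic and a processor. It is also the pool model with one pool per processor.

## 3 Scheduler for a Constant Number of Pools

The goal of this section is the following theorem.

**Theorem 3.** *Fix the number of pools and $\varepsilon>0$. Given a test for each pool and costs satisfying (2), a schedule of cost at most $(4+\varepsilon)\,\mathrm{OPT}$ can be computed in deterministic polynomial time.*

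**Algorithm overview:** We first guess the approximate slot sizes of a good schedule. A linear program then assigns a distribution over heuristics to each slot. Drawing one heuristic per slot is not enough. An instance that receives a little help from each of many slots would be missed with probability about $1/e$, at unbounded cost. We therefore cut each slot into two sticks, break each stick at random, and draw a heuristic for every piece. The result is feasible because it was obtained by splitting. We show that its pieces serve every instance at least as well as independently sampled pieces would.

In all our algorithms $0<\varepsilon\le1/4$ is rational, $\gamma=1+\varepsilon$ and $D=\lceil k/\varepsilon^2\rceil$.

**Breaking a Stick:** To *break* a stick of $r$ units, cut off a piece whose length is uniform on $\{1,\dots,r\}$, and break the remainder in the same way. This classical process generates the cycle lengths of a random permutation (see [2]). The expected number of pieces of length $u$ is $1/u$. The pieces are dependent, but for our purpose the dependence can only help.

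**Lemma 4.** *Let $0=p(0)\le p(1)\le\dots\le p(r)\le1$. Break a stick of $r$ units, and let each piece of length $u$ succeed independently with probability $p(u)$. The probability $G(r)$ that no piece succeeds satisfies*

$$G(r)\le\prod_{u=1}^r\Big(1-\frac{p(u)}u\Big)\le\exp\Big(-\sum_{u=1}^r\frac{p(u)}u\Big).$$

*Proof.* We have $G(0)=1$, and conditioning on the first piece gives

$$rG(r)=\sum_{u=1}^r(1-p(u))\,G(r-u). \tag{3}$$

Write (3) for $r-1$, shift the index, and add $G(r-1)$ to both sides. This gives $rG(r-1)=\sum_{u=1}^r(1-p(u-1))G(r-u)$. Subtracting (3),

$$r\,\big(G(r-1)-G(r)\big)=\sum_{u=1}^r\big(p(u)-p(u-1)\big)\,G(r-u).$$

The right side is nonnegative for every length, so $G$ is nonincreasing. The right side is therefore at least $p(r)G(r-1)$. Hence $G(r)\le(1-p(r)/r)\,G(r-1)$, and the lemma follows by induction. ∎

The next lemma converts bounds of this form into an expected cost (compare [3, Lemma 10]).

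**Lemma 5.** *Let $(L,Z)$ be a random pair with $L>0$ and $Z$ a positive integer. Let $T\ge0$ be a random variable, and let $t_0$ be a constant such that $T\le t_0\le\varepsilon LZ$ always. Suppose that $\beta>1$ and that for all $t>0$,*

$$\Pr[T>t]\le\exp\Big(-\beta\;\mathbb E\sum_{LZ/t\le u\le Z}\frac1u\Big),$$

*where $u$ ranges over integers. Then $\mathbb ET\le\frac{\gamma\beta}{\beta-1}\,\mathbb EL$.*

*Proof.* Let $t<t_0$ and $u_0=LZ/t$. Then $u_0>1/\varepsilon$, so $\lceil u_0\rceil\le\gamma u_0$. If $u_0\le Z$, the sum is at least $\ln\frac{Z+1}{\lceil u_0\rceil}\ge\ln\frac t{\gamma L}$. If $u_0>Z$, then $t<L$. In both cases the sum is at least $\max\{0,\ln\frac t{\gamma L}\}$. By Jensen's inequality,

$$\Pr[T>t]\le\mathbb E\min\{1,(\gamma L/t)^\beta\}.$$

This also holds for $t\ge t_0$, where the left side is zero. Integrating over $t$ gives the claim. ∎

**Guessing the Profile:** We round both the sizes of the slots and their cumulative counts, a device familiar from symmetric norm optimization [7]. We round both down, so that the profile stays in the pool.

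**Lemma 6.** *One can list $(k/\varepsilon)^{O(1/\varepsilon)}$ profiles, each with between 1 and $k$ slots, with the following property. For every share vector $s$ that is feasible in a pool, there are a listed profile $(\sigma_q)$ in that pool and numbers $x_{qj}\ge0$ such that*

$$\sum_jx_{qj}\le1,\qquad\sum_qx_{qj}=\frac1\gamma,\qquad x_{qj}>0\ \Rightarrow\ \sigma_q\ge\frac{1-\varepsilon}\gamma\,s_j .$$

*Proof.* If all shares are below $1/k$, replace $s$ by $(1/k,\dots,1/k)$, which is a splitting of $\{1\}$. Let $\eta=\varepsilon/k^2$. Split an $\varepsilon$ fraction off the largest share, and use it to replace every share below $\eta$ by a slot of size $\eta$. The result $s'$ is feasible, and $s'_j\ge\max\{(1-\varepsilon)s_j,\eta\}$. Renumber the heuristics so that $s'_1\ge\dots\ge s'_k$.

For $0\le\ell\le\Lambda=\lceil\log_\gamma(1/\eta)\rceil$, let $N_\ell$ count the shares $s'_j\ge\gamma^{-\ell}$. Round $N_\ell$ down to $N'_\ell$ in the set $\{0\}\cup\{\lceil\gamma^a\rceil:a=0,1,\dots\}$. Then $N'_\ell\le N_\ell\le\gamma N'_\ell$. Put $N'_{-1}=0$, and let $\sigma_q=\gamma^{-\ell}$ for $N'_{\ell-1}<q\le N'_\ell$. Since $\sigma_q\le s'_q$, this profile is in the pool.

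The profile is determined by the nondecreasing sequence $(N'_\ell)$, which has length $\Lambda+1$ and takes values in a fixed set of size $O(\Lambda)$. There are $2^{O(\Lambda)}$ such sequences, and we list all the nonzero ones.

Let $x_{qj}$ be the length of $(q-1,q]\cap((j-1)/\gamma,\,j/\gamma]$. The first two conditions hold, since $k/\gamma\le N'_\Lambda$. For the third, let $\ell$ be least with $s'_j\ge\gamma^{-\ell}$. If $x_{qj}>0$, then $q-1<j/\gamma\le N_\ell/\gamma\le N'_\ell$. Hence $\sigma_q\ge\gamma^{-\ell}\ge s'_j/\gamma$. ∎

**Filling the Slots:** Fix one listed profile for each pool, and let $q$ range over all their slots. Let $c_{iqj}$ be the cost of heuristic $j$ on instance $i$ in slot $q$. Consider the linear program

$$\min\sum_{i,q,j}c_{iqj}\,y_{iqj}\quad\text{subject to}\quad\sum_jx_{qj}=1,\quad\sum_{q,j}y_{iqj}=1,\quad0\le y_{iqj}\le\gamma x_{qj}. \tag{4}$$

**Lemma 7.** *Given a solution of (4), one can split and fill the slots, in deterministic polynomial time, at a cost of at most $4\gamma/(1-\varepsilon)^2$ times the value of the solution.*

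*Proof.* In each pool, divide an $\varepsilon$ fraction of the largest slot equally among the $k$ heuristics. We call these the *reserve* slots. From every slot $q$ take two sticks, each of size $(1-\varepsilon)\sigma_q/2$ and made of $D$ equal units. Break all sticks independently. In each piece that came from slot $q$, independently place heuristic $j$ with probability $x_{qj}$.

Fix an instance $i$. Let $C$ be its cost, and let $T=(1-\varepsilon)C/2$. Let $L$ equal $c_{iqj}$ with probability $y_{iqj}$, and let $Z=D$. By (2), the reserve slots guarantee that $T\le t_0:=(k/\varepsilon)\min_{q,j}c_{iqj}$. Moreover $t_0\le\varepsilon LD$.

Again by (2), a piece of $u$ units from slot $q$ that holds heuristic $j$ ensures $T\le t$ whenever $c_{iqj}\le tu/D$. The probability that the piece receives such a heuristic is

$$p_q(u)=\sum_{j:\;c_{iqj}\le tu/D}x_{qj}.$$

This is nondecreasing in $u$, and (4) gives $\sum_qp_q(u)\ge\Pr[L\le tu/D]/\gamma$. Applying Lemma 4 to every stick,

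$$\Pr[T>t]\le\exp\Big(-\frac2\gamma\sum_{u=1}^D\frac{\Pr[L\le tu/D]}u\Big).$$

Lemma 5 with $\beta=2/\gamma$ gives $\mathbb ET\le\frac{2\gamma}{1-\varepsilon}\mathbb EL$. Hence $\mathbb EC\le\frac{4\gamma}{(1-\varepsilon)^2}\mathbb EL$, and we sum over the instances.

We derandomize by conditional expectations. There are polynomially many steps, and each chooses a length and a heuristic from at most $Dk$ options. The variable $C$ has polynomially many possible values. After any prefix of the steps, $\Pr[C>t]$ is zero if an existing piece or reserve slot finishes by time $t$. Otherwise it is a product over the unfinished sticks, and each factor is computed by (3) from the exact success probabilities. ∎

*Proof of Theorem 3.* Solve (4) for every choice of listed profiles that the tests accept, and keep the choice of least value.

To bound this value, take any schedule and apply Lemma 6 in each pool. If instance $i$ is completed by heuristic $j$ in some pool, set $y_{iqj}=\gamma x_{qj}$ for the slots $q$ of that pool. Then increase $x$ until $\sum_j x_{qj}=1$ for every $q$. By (2), this solution has value at most $\gamma/(1-\varepsilon)$ times the cost of the schedule. The least value is therefore at most $\frac\gamma{1-\varepsilon}\mathrm{OPT}$.

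Apply Lemma 7 and divide all sizes by $\gamma$. In each pool the result is a splitting of a feasible profile, so it is feasible. Its cost is at most $4\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^3\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

**Tightness:** We use Feige's theorem in the following form.

**Theorem 8 ([9,10]).** *For every $\delta>0$, a SAT formula can be mapped in polynomial time to a set system on a universe $U$ and an integer $K$, with the following properties. If the formula is satisfiable, then $K$ sets cover $U$. Otherwise, for every $\ell\ge0$, any $\ell$ sets leave at least a fraction $e^{-\ell/K}-\delta$ of $U$ uncovered.*

The statement in [10] has $(1-1/K)^\ell$ in place of $e^{-\ell/K}$, for $\ell$ up to any constant multiple of $K$. The form above follows because $K$ can be taken arbitrarily large and the bound is vacuous for $\ell\ge K\ln(1/\delta)$.

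For nonnegative weights $s=(s_S)$ on the sets, write

$$\Phi(s)=\frac1{|U|}\sum_{e\in U}\frac1{\max_{S\ni e}s_S},$$

with $1/0=\infty$.

**Lemma 9.** *Fix $0<\rho<4$, and let $\delta$ be small enough. If the formula is unsatisfiable, then $\Phi(s)\ge\rho K/\sum_Ss_S$ for every $s$.*

*Proof.* By homogeneity we may assume $\sum_Ss_S=K$. Let $N(z)=|\{S:s_S\ge z\}|/K$, so that $\int_0^\infty N(z)\,dz=1$. Since $1/v=\int_v^\infty z^{-2}dz$, Theorem 8 gives

$$\Phi(s)+4\ \ge\ \int_{\sqrt\delta}^\infty\Big(\frac{e^{-N(z)}}{z^2}+4N(z)\Big)dz-\sqrt\delta .$$

Minimizing over $N\ge0$ shows that the integrand is at least $4-8\ln(2z)$ for $z\le1/2$, and at least $z^{-2}$ for $z\ge1/2$. These bounds have integrals 6 on $(0,1/2]$ and 2 on $[1/2,\infty)$. Hence $\Phi(s)\ge4-o(1)$ as $\delta\to0$. ∎

Our reductions use infinite running times only for convenience. Suppose that speeds are at most $b$ and that the lower bound to be proved on the total cost is $X$. Then every infinite entry can be replaced by $\lceil bX\rceil$.

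**Corollary 10.** *The discrete problem has a polynomial time $(4+\varepsilon)$-approximation for every $\varepsilon>0$. Every constant ratio below 4 is NP-hard, even when $C_{ij}(r)=\tau_{ij}/r$.*

*Proof.* The algorithm follows from Lemma 2 and Theorem 3. For hardness, take the elements as instances and the $k$ sets as heuristics. Let $\tau_{eS}=1$ if $e\in S$, and $\tau_{eS}=\infty$ otherwise. Let $r=\lceil k/\varepsilon\rceil$ and $m=k+Kr$.

If the formula is satisfiable, giving $r$ extra processors to each set of the cover yields average cost at most $1/r$. Otherwise Lemma 9 gives average cost at least $\rho K/m\ge\rho/((1+\varepsilon)r)$. ∎

## 4 Unrelated Processors

With many pools we can no longer guess all the profiles. We now show that this loss is real, and that it is bounded by a small constant.

**Theorem 11.** *Consider unrelated processors with linear speed-up, where the number of processors is part of the input. (1) A randomized polynomial time algorithm finds a schedule of expected cost at most $4.55\,\mathrm{OPT}$. (2) It is NP-hard to approximate $\mathrm{OPT}$ within any constant below $4.05$.*

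**A Linear Program for the Speeds:** We state the program for a general matrix $A$ with $k$ columns, since Section 5 uses it too. The index $z\in\{1,\dots,D\}$ stands for speed $z/D$.

$$\min\sum_{i,j,z}\frac{\tau_{ij}D}z\,y_{ijz}\quad\text{subject to}\quad\sum_{j,z}A_{rj}\frac zD\,x_{jz}\le\gamma,\quad\sum_{j,z}y_{ijz}=1,\quad0\le y_{ijz}\le x_{jz}. \tag{5}$$

Rounding optimal speeds up to positive multiples of $1/D$ adds at most $k/D\le\varepsilon$ to each load. The value of (5) is therefore at most OPT. Fix an optimal solution. For an instance $i$, let $(L,Z)$ equal $(\tau_{ij}D/z,\,z)$ with probability $y_{ijz}$.

Our rounding procedures create pieces, each of which holds a column $j$. A piece of $u$ units has *nominal speed* $\zeta=u/D$. Every column also has a *reserve* piece of nominal speed $\zeta=\varepsilon/k$. The *nominal cost* of a piece on instance $i$ is $\tau_{ij}/\zeta$.

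Let $T$ be the least nominal cost of a piece. We call a piece that attains it the *winner*, with ties broken by a fixed order. The reserve pieces give $T\le t_0:=(k/\varepsilon)\min_j\tau_{ij}\le\varepsilon LZ$. Suppose that for some $\alpha>1$ and all $t>0$,

$$\Pr[T>t]\le\exp\Big(-\alpha\sum_{j,z}x_{jz}\sum_{\tau_{ij}D/t\le u\le z}\frac1u\Big). \tag{6}$$

Since $x_{jz}\ge y_{ijz}$, Lemma 5 then gives $\mathbb ET\le\frac{\gamma\alpha}{\alpha-1}\mathbb EL$.

**Rounding:** We use sticks as far as possible, because their total size is not random. The remaining pieces are sampled independently, and are enlarged to compensate for the load that they add.

*Proof of Theorem 11(1).* Let $\alpha=9/4$, $\kappa=2.525$ and $\varepsilon=10^{-4}$. Treat the processors independently.

On each processor, sort the pairs $(j,z)$ by decreasing $z$. As in [16], cut their masses $x_{jz}$ into consecutive layers of mass $1/\alpha$, where the last layer may be incomplete. Let $x^g_{jz}$ be the mass of $(j,z)$ in layer $g$. Let $\ell_g$ be the smallest $z$ in layer $g$ if that layer is complete, and let $\ell_g=0$ otherwise. Put $\ell_0=D$. Create two kinds of pieces.

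- For each complete layer $g$, break a stick of $\ell_g$ units. Each piece independently draws a pair $(j,z)$ with probability $\alpha x^g_{jz}$, and holds $j$.
- For each $g$, each $(j,z)$ and each $\ell_g<u\le z$, independently create a *loose* piece of $u$ units holding $j$, with probability $\alpha x^g_{jz}/u$.

Lemma 4 accounts for the lengths $u\le\ell_g$, and independence accounts for the lengths $\ell_g<u\le z$. Together they give (6).

Give a loose piece of nominal speed $\zeta$ the weight $\zeta/(\kappa-\zeta)$. Give every other piece the weight $\zeta/\kappa$. Divide the processor among its pieces in proportion to their weights.

The expected total nominal speed on a processor is at most $\alpha\gamma+\varepsilon$. The loose pieces of layer $g$ have lengths in $(\ell_g,\ell_{g-1}]$, and these intervals are disjoint. So the expected number of loose pieces of length $u$ is at most $1/u$. The expected total weight is therefore at most

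$$\frac{\alpha\gamma+\varepsilon}\kappa+\frac1D\sum_{u=1}^D\Big(\frac1{\kappa-u/D}-\frac1\kappa\Big)\ \le\ \frac{\alpha-1}\kappa+\ln\frac\kappa{\kappa-1}+2\varepsilon\ <\ 0.9993+0.0002\ <\ 1.$$

Fix an instance $i$, and condition on all sticks and on the identity of the winner. Loose pieces that would precede the winner are then absent, and those that would follow it keep their distribution. The total weight of the stick pieces and reserve pieces on a processor is not random. Hence the conditional expected weight on the winner's processor is at most 1, where we leave out the winner if it is loose.

Let the winner hold $j$ and have nominal speed $\zeta$. If it is not loose, its conditional expected cost is at most $\tau_{ij}\kappa/\zeta=\kappa T$. If it is loose, that cost is at most

$$\tau_{ij}\Big(1+\frac{\kappa-\zeta}\zeta\Big)=\kappa T.$$

Summing over the instances, the expected cost is at most $\kappa\gamma\frac\alpha{\alpha-1}\mathrm{OPT}=4.545\,\gamma\,\mathrm{OPT}\le4.55\,\mathrm{OPT}$. ∎

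**Hardness:** In the intended schedule, one ninth of the main processors each run a single heuristic at full speed. The others serve their own instances with many small shares, and backup processors stand in for the ninth that is occupied. A label cover instance ensures that, when the formula is unsatisfiable, the backups cannot aim at the processors that need them. A large share then carries a convex penalty, which is absent on a single processor.

**Theorem 12 ([1,14]; see [9]).** *There is a constant $C$ such that for every $0<\delta<1/2$, a SAT formula can be mapped in polynomial time to a biregular bipartite graph $(W,V,E)$, label sets $\Sigma_W,\Sigma_V$, and maps $\pi_{wv}:\Sigma_W\to\Sigma_V$ for $(w,v)\in E$. The degrees and the sizes of the label sets are at most $\delta^{-C}$. A labeling $f$ satisfies the edge $(w,v)$ if $\pi_{wv}(f(w))=f(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction of them.*

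*Proof of Theorem 11(2).* Fix $\rho<4$ close to 4 and a small $\delta>0$. From the same formula, build the set system of Lemma 9 and the graph of Theorem 12. Replace the graph by $K$ disjoint copies, so that $K$ divides $|V|$.

There is a *main* processor $(v,\omega)$ for every $v\in V$ and $\omega\in\{0,\dots,8\}^{\Sigma_V}$. Let $M$ be their number, and let $K'=M/9$. There is also a *backup* processor for every $w\in W$.

Let the *big system* be the disjoint union of $K'/K$ copies of the set system, and let $\Phi'$ be its version of $\Phi$. If the formula is satisfiable, then $K'$ sets cover the big system. Otherwise Lemma 9 and the convexity of $1/t$ give $\Phi'(s)\ge\rho K'/\sum_Ss_S$.

There are two kinds of instances. All running times that are not specified below are infinite.

- The *large instances* are the elements of the big system. Each set of that system is a *large heuristic*, which solves its elements in time 1 on any main processor.
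- The *small instances* are the tuples $(w,v,\omega,e)$ with $(w,v)\in E$ and $e\in U$. For each set $S$ of the original system there are heuristics $g_S$ and $g_{a,S}$, where $a\in\Sigma_W$. If $e\in S$, then $g_S$ solves the tuple in time $1/K$ on the main processor $(v,\omega)$. If in addition $\omega(\pi_{wv}(a))=0$, then $g_{a,S}$ solves it in time $1/K$ on the backup processor $w$.

Let $C_{\rm small}$ and $C_{\rm large}$ be the average costs of the two kinds. By repeating instances we make the total cost proportional to

$$J=C_{\rm small}+C_{\rm large}/9.$$

Put $\theta=10/9$.

*The satisfiable case.* Let $f$ satisfy all edges. Exactly $K'$ main processors have $\omega(f(v))=0$. They run a cover of the big system, one set each. Every other main processor is divided equally among the $K$ heuristics $g_S$ of a cover of $U$. Backup $w$ is divided equally among the corresponding heuristics $g_{f(w),S}$. Every instance has cost 1, so $J=\theta$.

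*The unsatisfiable case.* Take any schedule of finite cost. Let $\lambda=\lambda(v,\omega)$ be the total share of the large heuristics on $(v,\omega)$. Let $\beta_w(a)$ be the total share on $w$ of the heuristics $g_{a,S}$. We may assume that $\sum_a\beta_w(a)=1$. Define

$$\chi_b(\omega)=\mathbf 1[\omega(b)=0]-\tfrac19,\qquad Y=\sum_a\beta_w(a)\,\chi_{\pi_{wv}(a)}(\omega).$$

For fixed $(w,v,\omega)$, the runs that can solve the instances $(w,v,\omega,e)$ have total share at most $(1-\lambda)+(Y+\frac19)=\theta-\lambda+Y$. By Lemma 9, the average cost of these instances is at least $\rho/(\theta-\lambda+Y)$. Average over a uniform edge and a uniform $\omega$. By convexity,

$$C_{\rm small}\ge\rho\;\mathbb E\frac1{\theta-\lambda}-\rho\;\mathbb E\frac Y{(\theta-\lambda)^2}. \tag{7}$$

We bound the last term by the usual decoding of a long code [11]. Let $F_v(\omega)=(\theta-\lambda(v,\omega))^{-2}\le81$, and let $\hat F_v(b)=\mathbb E_\omega[F_v\chi_b]$. The functions $\chi_b$ are orthogonal and have squared norm at most $1/9$. Bessel's inequality gives $\sum_b\hat F_v(b)^2\le729$.

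Label each $w$ at random according to $\beta_w$. Independently, give each $v$ the label $b$ with probability at least $\hat F_v(b)^2/729$. The expected fraction of satisfied edges is at most $\delta$, so

$$\delta\ \ge\ \frac1{729}\,\mathbb E_{(w,v)}\sum_a\beta_w(a)\,\hat F_v(\pi_{wv}(a))^2\ \ge\ \frac{\big(\mathbb E[YF_v]\big)^2}{729}.$$

Thus the term subtracted in (7) is at most $108\sqrt\delta$.

Next we change variables. For $0\le z\le1$ let $\mu(z)=z/(\theta-z)$. Then

$$\frac1{\theta-z}=\frac{1+\mu(z)}\theta,\qquad\frac1z=\frac{1+1/\mu(z)}\theta. \tag{8}$$

The function $\mu$ is increasing and convex with $\mu(0)=0$, so it is superadditive. Let $s_S$ be the largest share that the large heuristic $S$ receives on a main processor, and let $X=\sum_S\mu(s_S)/K'$.

By biregularity, the main processor in (7) is uniformly distributed. Superadditivity therefore gives $\mathbb E\,\mu(\lambda)\ge\frac1M\sum_S\mu(s_S)=X/9$. By (7) and the first identity in (8),

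$$C_{\rm small}\ge\frac\rho\theta\Big(1+\frac X9\Big)-108\sqrt\delta .$$

The second identity in (8) gives

$$C_{\rm large}=\Phi'(s)=\frac{1+\Phi'(\mu(s))}\theta\ge\frac1\theta\Big(1+\frac\rho X\Big).$$

Since $X+1/X\ge2$, we conclude that

$$J\ \ge\ \frac1\theta\Big(\rho+\frac{2\rho+1}9\Big)-108\sqrt\delta .$$

As $\rho\to4$ and $\delta\to0$, this bound tends to $5/\theta$. The ratio between the two cases tends to $5/\theta^2=81/20$. ∎

## 5 Multiple Resources

When a heuristic uses several resources, the most congested one determines its speed. The resulting order of growth is familiar from column-sparse congestion problems [17], and our reduction is in the spirit of the one of Chuzhoy and Naor [8]. For resource sharing we can also determine the leading constant.

**Theorem 13.** *Consider the multiple resource model with at most $\Delta$ nonzero entries per column. (1) A randomized polynomial time algorithm has expected ratio $(1+o(1))\ln\Delta/\ln\ln\Delta$ as $\Delta\to\infty$. (2) For every $\varepsilon>0$ and every large enough constant $\Delta$, it is NP-hard to approximate $\mathrm{OPT}$ within $(1-\varepsilon)\ln\Delta/\ln\ln\Delta$.*

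*Proof of (1).* Let $\Delta$ be large, let $\alpha=\lceil\ln\ln\Delta\rceil$ and $\varepsilon=1/\alpha$, and solve (5). For every $(j,z)$ and $1\le u\le z$, independently create a piece of $u$ units holding $j$, with probability $\min\{1,\alpha x_{jz}/u\}$. Add the reserve pieces. Then (6) holds.

Let the *load* of resource $r$ be the sum of $A_{rj}\zeta$ over all pieces. Run each piece at its nominal speed divided by the largest load among the resources that it uses. This schedule is feasible.

The reserve pieces add at most $\varepsilon$ to each load. The rest of the load of $r$, denoted $B_r$, is a sum of independent variables in $[0,1]$ with total mean at most $\alpha\gamma$. Hence $\mathbb Ee^{\nu B_r}\le\exp(\alpha\gamma e^\nu)$ for $\nu>0$. Take $e^\nu=(\ln\Delta)/\alpha^2$. For any set $R$ of at most $\Delta$ resources, Jensen's inequality gives

$$\mathbb E\max_{r\in R}B_r\ \le\ \frac{\ln\Delta+\alpha\gamma e^\nu}\nu\ =:\ B\ =\ (1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}.$$

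Fix an instance and condition on its winner. The earlier pieces are absent, the later ones keep their distribution, and the winner adds at most 1 to each load. The conditional expected cost is therefore at most $(B+1+\varepsilon)T$. The expected ratio is at most $(B+1+\varepsilon)\frac{\gamma\alpha}{\alpha-1}=(1+o(1))B$. ∎

*Proof of (2).* We may assume $\varepsilon<1$. Let $h=\lfloor(1-\varepsilon)\ln\Delta/\ln\ln\Delta\rfloor$, and apply Theorem 12 with $\delta=\varepsilon/(2h)$. Let $d$ be the degree of the vertices in $V$, and identify the neighbors of each $v\in V$ with $\{1,\dots,d\}$.

For a partial map $\psi:\{1,\dots,d\}\to\Sigma_V$, let $p(b)=|\psi^{-1}(b)|/d$. Call $\psi$ *spread* if

$$\sum_bp(b)-h\max_bp(b)\ge\varepsilon/2.$$

Say that a map $\varphi:\Sigma_V\to\{1,\dots,d\}$ *catches* $\psi$ if $\psi(\varphi(b))=b$ for at least $h$ labels $b$.

If $\psi$ is spread, greedy grouping gives $h$ disjoint sets of labels, each of $p$-mass at least $\varepsilon/(2h)$. For a uniformly random $\varphi$, the events $\psi(\varphi(b))=b$ are independent and have probabilities $p(b)$. Each group contains such a label with probability at least $1-e^{-\varepsilon/(2h)}\ge\varepsilon/(4h)$. So $\varphi$ catches $\psi$ with probability at least $(\varepsilon/(4h))^h$.

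There are $(|\Sigma_V|+1)^d$ partial maps. By a union bound, some family $\mathcal H$ of at most $(4h/\varepsilon)^h\,d\ln(|\Sigma_V|+1)+1$ maps contains, for every spread $\psi$, a map that catches it. The family has constant size, and we find it by exhaustive search.

The instances are the vertices $w\in W$. The heuristics are the pairs $(w,a)$ with $a\in\Sigma_W$. Heuristic $(w,a)$ solves instance $w$ in time 1 and solves nothing else. Each heuristic has a private resource that limits its speed to 1. For every $v\in V$ and $\varphi\in\mathcal H$ there is a resource $(v,\varphi)$. It is used, with coefficient 1, by the heuristics $(w,a)$ such that $w$ is a neighbor of $v$ and $\varphi(\pi_{wv}(a))=w$. The number of resources used by a heuristic is at most

$$(4h/\varepsilon)^h\,h^{O(1)}=\exp\big((1+o(1))\,h\ln h\big),$$

which is at most $\Delta$ when $\Delta$ is large.

Suppose that $f$ satisfies all edges, and run every heuristic $(w,f(w))$ at speed 1. Among these, only the one with $w=\varphi(f(v))$ uses resource $(v,\varphi)$. The schedule is feasible and has average cost 1.

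Now suppose that the formula is unsatisfiable and that some schedule has average cost below $(1-\varepsilon)h$. By Markov's inequality, at least an $\varepsilon$ fraction of the vertices $w$ have a label $a_w$ such that $(w,a_w)$ runs at speed above $1/h$. For each $v$, define $\psi_v(w)=\pi_{wv}(a_w)$ on the neighbors that have such a label, and let $p_v$ be the corresponding masses.

Biregularity gives $\mathbb E_v\sum_bp_v(b)\ge\varepsilon$, and Theorem 12 gives $\mathbb E_v\max_bp_v(b)\le\delta$. Hence some $\psi_v$ is spread, and some $\varphi\in\mathcal H$ catches it. Resource $(v,\varphi)$ is then used by $h$ distinct heuristics of speed above $1/h$, which contradicts feasibility.

The gap is therefore $(1-\varepsilon)h$, and rescaling $\varepsilon$ completes the proof. ∎
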